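\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Neighbors, Cuts, and Folds]{Neighbors, Cuts, and Folds: Which Graphs Determine\\ a Finitely-Supported Measure at Every Sampling Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complex measure with $s$ spikes in $[0,\Lambda]$ is observed through Fourier intensities at $n$ frequencies in $[-\Omega,\Omega]$, $2\Omega\Lambda<1$, and through interference intensities along the edges of a graph on these frequencies. Bodmann and Abouserie proved that a Ramanujan graph of size proportional to $s$ determines the measure up to a global phase, wherever the frequencies lie. We ask which graphs share this property. If the vertices may be placed in any order, we give a criterion in terms of vertex cuts that is exact for odd $s$ and shows that expansion is necessary. If they are placed in increasing order, expansion is not needed. Joining each frequency to its neighbor suffices for every set of $n=3s+O(s^{2/3})$ frequencies, even when the Fourier transform vanishes at some of them, and the constant $3$ is sharp. For an arbitrary ordered graph, a folding number gives the admissible number of spikes up to an absolute factor. The sharp constant comes from a Rolle theorem for complex rational functions.
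\end{abstract}

\maketitle

\section{Introduction}

Interference is a standard way to restore the phase that an intensity measurement discards. If two samples $a$ and $b$ of a Fourier transform are nonzero, then $|a|$, $|b|$, $|a-b|$ and $|a-ib|$ give their relative phase. The simplest design lets each sample interfere with the next one. It has been analyzed for vectors in \cite{CESV,JSFEH}, and in \cite{CTXH} for measures
$$
\mu=\sum_{j=1}^s c_j\delta_{t_j},\qquad c_j\in\mathbb C,\quad t_j\in[0,\Lambda].
$$
A vanishing sample breaks the chain of relative phases, so the guarantee in \cite[Theorem 4.3]{CTXH} assumes that no sample vanishes. For vectors of known length, one can get past zeros by interpolating the intensities as trigonometric polynomials \cite{Be,BH}. For spikes off a grid, the intensities contain on the order of $s^2$ unknown frequencies, and the methods of \cite{BP,CEG} that reconstruct them use quadratically many samples.

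Bodmann and Abouserie \cite{BA} obtained a linear bound for all $s$-spike measures. Following Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}, they let the samples interfere along a Ramanujan graph, which keeps a large connected component when the zeros are deleted. Their theorem holds for \emph{every} choice of sampling frequencies in $[-\Omega,\Omega]$, provided $2\Omega\Lambda<1$. With degree $d$ it uses more than $6(d+1)s/(1-2\sqrt{d-1}/d)$ intensities, which exceeds $159s$ for each $d$. We know of no smaller bound in the literature that covers all measures and all sampling sets.

Here we ask which graphs give such a guarantee, and whether they have to expand. The vertices are points on a line, and the answer depends on whether the graph is allowed to use their order. We prove three results, all of which concern uniqueness from exact data.

\begin{itemize}
\item \textbf{Neighbors suffice.} There is an absolute constant $C$ such that, if $\Omega\Lambda\le s$, the path joining consecutive points of any set of
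$$
n>3s-2+C(s^2\Omega\Lambda)^{1/3}
$$
frequencies determines every $s$-spike measure up to a global phase. No nonvanishing, separation or genericity is assumed. In the setting of \cite{BA} this takes $(9+o(1))s$ intensities. The conclusion fails for some set of $3s-2$ frequencies if $s$ is odd, and of $3s-3$ if $s$ is even (Theorem~\ref{thm:path}).

\item \textbf{Without the order, expansion is necessary.} Let $s$ be odd and $2\Omega\Lambda<1$. A graph works for every placement of its vertices if and only if deleting any $z\le s-1$ vertices leaves a component with at least $2s-z$ vertices. For even $s$ our necessary and sufficient conditions differ by one (Theorem~\ref{thm:cuts}). Any such graph of linear size contains an expander of linear size. For odd $s$, a path placed in arbitrary order needs exactly $s(s+1)$ vertices.

\item \textbf{All ordered graphs.} Up to an absolute factor, the number of spikes that a graph determines for every increasing placement is the number of deletions and folds of the line needed to bring the two ends of every edge together (Theorem~\ref{thm:fold}).
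\end{itemize}

Phase propagation cannot give the first result, since $s-1$ zeros can cut a path of linear size into pieces of bounded size. Instead, we use that two measures with the same data satisfy $\hat\mu(a)\hat\nu(b)=\hat\mu(b)\hat\nu(a)$ on each edge, and we charge these coincidences to critical points of $\hat\nu/\hat\mu$. This needs a Rolle theorem for complex functions with poles. The usual substitutes, based on the variation of the argument \cite{Vo,NY}, also charge the poles and lose the sharp constant. Proposition~\ref{prop:rolle} involves only the critical points. It extends the two-dimensional disconjugacy theorem of Eremenko, Gabrielov, Shapiro and Vainshtein \cite{EGSV} to nonreal critical points, and we derive it from the formula of Karp and Purbhoo \cite{KP} for the inverse of the Wronski map.

Section~\ref{sec:prelim} sets up the measurements and collects facts on exponential sums and Wronskians. The three results are proved in Sections~\ref{sec:neighbors}, \ref{sec:cuts} and~\ref{sec:folds}.

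\section{Preliminaries}\label{sec:prelim}

As in \cite{BA}, $S_{[0,\Lambda],s}$ denotes the complex measures supported on at most $s$ points of $[0,\Lambda]$. We write $\hat\mu(\omega)=\sum_j c_je^{-2\pi i\omega t_j}$ and $[\mu]=\{\zeta\mu:|\zeta|=1\}$.

\begin{defn}
Let $\Gamma=(V,E)$ be a graph with $V=\{1,\dots,n\}$. A \emph{placement} $v$ is a list of distinct points $v_1,\dots,v_n\in[-\Omega,\Omega]$. It is \emph{increasing} if $v_1<\dots<v_n$. The \emph{data} of $\mu$ are the $|V|+2|E|$ numbers
$$
|\hat\mu(v_j)|^2\quad(j\in V),\qquad
|\hat\mu(v_j)-\hat\mu(v_k)|^2,\quad |\hat\mu(v_j)-i\hat\mu(v_k)|^2\quad(\{j,k\}\in E,\ j<k).
$$
The placement is \emph{$s$-injective} if any $\mu,\nu\in S_{[0,\Lambda],s}$ with the same data satisfy $[\mu]=[\nu]$.
\end{defn}

Expanding the squares shows that the data are equivalent to the numbers $|\hat\mu(v_j)|$ and the products $\hat\mu(v_j)\overline{\hat\mu(v_k)}$ along the edges. Thus, if $\mu$ and $\nu$ have the same data, then $\hat\mu$ and $\hat\nu$ vanish on the same set $Z$ of vertices, and $\hat\nu/\hat\mu$ is a unimodular constant on each component of $\Gamma-Z$. In particular,
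\begin{equation}\label{eq:edge}
\hat\mu(v_j)\hat\nu(v_k)=\hat\mu(v_k)\hat\nu(v_j)\qquad\text{for all }\{j,k\}\in E,
\end{equation}
including the edges that meet $Z$. The size of $Z$ is limited by a classical bound.

\begin{lemma}[Part III, Problem 206.2 in \cite{PS}]\label{lem:zeros}
If $0\ne\mu\in S_{[0,\Lambda],N}$, then $\hat\mu$ has at most $N-1+2\Omega\Lambda$ zeros in $[-\Omega,\Omega]$.
\end{lemma}

All our examples of non-injectivity have the following form.

\begin{lemma}\label{lem:reflect}
Let $F(\omega)=\sum_{j=1}^s a_je^{i\tau_j\omega}$ with $\tau_j\in[-\pi\Lambda,\pi\Lambda]$, and suppose that $F$ is not a constant multiple of a real-valued function on $\mathbb R$. If $F(v_j)\overline{F(v_k)}$ is real for every edge $\{j,k\}$, then $v$ is not $s$-injective.
\end{lemma}
\begin{proof}
The functions $e^{-\pi i\Lambda\omega}F(\omega)$ and $e^{-\pi i\Lambda\omega}\overline{F(\omega)}$ are Fourier transforms of measures in $S_{[0,\Lambda],s}$ with the same data. If $\overline F=\zeta^2F$ with $|\zeta|=1$, then $\zeta F$ is real, which is excluded.
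\end{proof}

For the estimates we rescale to $[-1,1]$. Put $\Delta=\pi\Omega\Lambda$ and let $\mathcal T_N$ be the set of entire functions $\sum_{j=1}^Na_je^{i\tau_jx}$ with $\tau_j\in[-\Delta,\Delta]$. To $\mu,\nu\in S_{[0,\Lambda],s}$ we associate
\begin{equation}\label{eq:fg}
f(x)=e^{i\Delta x}\hat\mu(\Omega x),\qquad g(x)=e^{i\Delta x}\hat\nu(\Omega x).
\end{equation}
Both lie in $\mathcal T_s$, and their span lies in $\mathcal T_{2s}$. For $\varphi=\sum_kb_kx^k$, let $\|\varphi\|_r=(\sum_k|b_k|^2r^{2k})^{1/2}$ be the quadratic mean on the circle $|x|=r$. The next lemma is a quadratic-mean version of an inequality of Tijdeman \cite{Ti}.

\begin{lemma}\label{lem:growth}
If $\varphi\in\mathcal T_N$ and $0<\rho\le r$, then $\|\varphi\|_r\le e^{2\Delta r}(r/\rho)^{N-1}\|\varphi\|_\rho$.
\end{lemma}
\begin{proof}
Take the $\tau_j$ distinct, and let $\phi_l(x)$ be $l!$ times the divided difference of $y\mapsto e^{yx}$ at $i\tau_1,\dots,i\tau_{l+1}$. Newton's interpolation formula gives
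$$
\varphi=\sum_{l=0}^{N-1}\alpha_l\phi_l,\qquad
\alpha_l=\frac1{l!}\Bigl(\prod_{j=1}^l\Bigl(\frac{d}{dx}-i\tau_j\Bigr)\varphi\Bigr)(0).
$$
Expanding the product yields $|\alpha_l|\le\sum_{k=0}^l|b_{l-k}|\Delta^k/k!$. The function $\phi_l$ vanishes to order $l$ at $0$. Its coefficient of $x^{l+k}$ is $l!/(l+k)!$ times a sum of $\binom{l+k}k$ monomials of degree $k$ in the $i\tau_j$, so it has modulus at most $\Delta^k/k!$. Hence the sequence $(|b_k|r^k)_{k\ge0}$ is dominated by the convolution of its first $N$ terms with $((2\Delta r)^k/k!)_{k\ge0}$. By Young's inequality, $\|\varphi\|_r\le e^{2\Delta r}(\sum_{k<N}|b_k|^2r^{2k})^{1/2}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\rho\ge2$ and $D\ge3s+10\Delta\rho$. Let $I\varphi$ be the polynomial of degree less than $D$ that interpolates $\varphi\in\mathcal T_{2s}$ at $D$ given points of $[-1,1]$. Then $\|\varphi-I\varphi\|_\rho\le\frac14\|\varphi\|_\rho$.
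\end{lemma}
\begin{proof}
Let $\ell$ be the monic polynomial of degree $D$ that vanishes at the given points. For $|x|=\rho$, Hermite's formula reads
$$
\varphi(x)-I\varphi(x)=\frac1{2\pi i}\int_{|y|=5\rho}\frac{\ell(x)}{\ell(y)}\frac{\varphi(y)}{y-x}\,dy .
$$
Since $(\rho+1)/(5\rho-1)\le1/3$, its modulus is at most
$$
\tfrac54\,3^{-D}\|\varphi\|_{5\rho}\le\tfrac14\,3^{-D}25^se^{10\Delta\rho}\|\varphi\|_\rho\le\tfrac14\|\varphi\|_\rho.\qedhere
$$
\end{proof}

Finally, let $P=\sum P_jx^j$ and $Q=\sum Q_jx^j$ be linearly independent polynomials, and put $p_{jk}=P_jQ_k-P_kQ_j$. Their Wronskian is
$$
W=PQ'-P'Q=\sum_{j<k}(k-j)p_{jk}x^{j+k-1}.
$$
Let $d_0<d$ be the two degrees that occur in the span of $P$ and $Q$. Then $W$ has degree $N=d+d_0-1$. Let $\mathcal H$ be the irreducible unitary representation of the symmetric group $\mathfrak S_N$ for the partition $(d-1,d_0)$, and let $\chi^\lambda$ be the irreducible character for a partition $\lambda$.

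\begin{thm}[Theorem 1.3(v) and Proposition 1.12(iii) in \cite{KP}]\label{thm:KP}
Suppose that $W=\prod_{l=1}^N(x+z_l)$ with $z_l\in\mathbb C$. The operators
$$
\beta^\lambda=\sum_{\substack{X\subset\{1,\dots,N\}\\|X|=|\lambda|}}\ \sum_{\sigma\in\mathfrak S_X}\chi^\lambda(\sigma)\,\sigma\prod_{l\notin X}z_l
$$
have a common eigenvector in $\mathcal H$ whose eigenvalues for $\lambda=(k-1,j)$, $0\le j<k$, are the Pl\"ucker coordinates $j!\,k!\,p_{jk}$, up to a common factor. If the $z_l$ are replaced by positive numbers and $\lambda\subseteq(d-1,d_0)$, then $\beta^\lambda$ is positive definite on $\mathcal H$.
\end{thm}

We use this theorem only through the following consequence.

\begin{cor}\label{cor:weights}
If $W=\prod_{l=1}^N(x+z_l)$, then there are weights $w_{jk}(X)\ge0$ with
\begin{equation}\label{eq:weights}
(k-j)p_{jk}=\sum_{|X|=j+k-1}w_{jk}(X)\prod_{l\notin X}z_l\qquad(0\le j<k),
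\end{equation}
and the weights $w_{0d}(X)$ are not all zero. Moreover, for $\rho>0$,
\begin{equation}\label{eq:majorant}
\sum_{j<k}|p_{jk}|\rho^{j+k}\le\rho\prod_{l=1}^N(\rho+|z_l|).
\end{equation}
\end{cor}
\begin{proof}
For $\lambda=(k-1,j)$, the hook formula gives $\chi^\lambda(1)/|\lambda|!=(k-j)/(j!\,k!)$. Therefore
$$
\Pi_X^\lambda=\frac{k-j}{j!\,k!}\sum_{\sigma\in\mathfrak S_X}\chi^\lambda(\sigma)\sigma
$$
is the orthogonal projection onto the $\lambda$-isotypic component for $\mathfrak S_X$. For $(j,k)=(d_0,d)$ it is the identity, and $(d-d_0)p_{d_0d}=1$, so the common factor in Theorem~\ref{thm:KP} is one. If $\psi$ is the normalized eigenvector, then \eqref{eq:weights} holds with $w_{jk}(X)=\langle\Pi_X^\lambda\psi,\psi\rangle$. Positive definiteness at $z_1=\dots=z_N=1$ gives $\sum_Xw_{0d}(X)>0$. For fixed $X$ the projections are mutually orthogonal, so the weights $w_{jk}(X)$ with $j+k-1=|X|$ sum to at most one. This gives \eqref{eq:majorant}.
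\end{proof}

\section{Main Results}

\subsection{Interference between neighbors}\label{sec:neighbors}

For distinct $a,b\in\mathbb C$, let
$$
\theta(c;a,b)=\Bigl|\Arg\frac{a-c}{b-c}\Bigr|\in[0,\pi]
$$
be the angle under which the segment $[a,b]$ is seen from $c$. For $c\in\{a,b\}$ we set $\theta(c;a,b)=\pi/2$. Rolle's theorem produces one critical point that sees the segment under the angle $\pi$. For complex rational functions, the critical points achieve this angle together.

\begin{prop}\label{prop:rolle}
Let $P,Q$ be linearly independent complex polynomials with Wronskian $W$. If $a<b$ and $P(a)Q(b)=P(b)Q(a)$, then, counting multiplicities,
$$
\sum_{W(c)=0}\theta(c;a,b)\ge\pi .
$$
\end{prop}
\begin{proof}
Assume first that $W(a)W(b)\ne0$. In this case we allow any distinct complex $a$ and $b$. As in the proof of disconjugacy in \cite{KP}, we move the segment to the positive axis. With $d=\max(\deg P,\deg Q)$, put
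$$
\tilde P(u)=(1+u)^dP\Bigl(\frac{a+bu}{1+u}\Bigr),
$$
and define $\tilde Q$ in the same way. Their Wronskian is $(b-a)(1+u)^{2d-2}W(\frac{a+bu}{1+u})$. After rescaling $Q$, it equals $\prod_{l=1}^{2d-2}(u+z_l)$, where the $z_l$ are the numbers $(a-c)/(b-c)$ with $W(c)=0$, padded with ones. The largest degree in the span of $\tilde P$ and $\tilde Q$ is thus $d$, and Corollary~\ref{cor:weights} gives
$$
d\,\bigl(P(a)Q(b)-P(b)Q(a)\bigr)=d\,\tilde p_{0d}=\sum_{|X|=d-1}w_{0d}(X)\prod_{l\notin X}z_l .
$$
The products are nonzero, and their arguments lie in a common interval of length $\sum_l|\Arg z_l|=\sum_c\theta(c;a,b)$. If this length were less than $\pi$, they would lie in an open half-plane with $0$ on its boundary, and the sum could not vanish.

If $W$ has at least two zeros in $\{a,b\}$, counting multiplicity, there is nothing to prove. By symmetry, the remaining case is that $a$ is a simple zero and $W(b)\ne0$. A common zero of $P$ and $Q$ is a multiple zero of $W$, so neither $a$ nor $b$ is one. Hence the nonconstant map $R=Q/P$ of the Riemann sphere satisfies $R(a)=R(b)$. Since $R$ is open, there are $b_\epsilon\to b$ with $R(b_\epsilon)=R(a+\epsilon)$ as $\epsilon\downarrow0$. Apply the first case to $a+\epsilon$ and $b_\epsilon$. The angle at $c=a$ tends to $0$, and every other angle tends to $\theta(c;a,b)$.
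\end{proof}

We now count coincidences of two exponential sums. Intervals are called \emph{non-overlapping} if their interiors are disjoint. The number $3s-3$ below arises as $(s-1)+(2s-1)-1$: one member of an orthogonal basis of the span can be taken with $s$ terms, and the other has at most $2s$.

\begin{prop}\label{prop:count}
Let $f,g\in\mathcal T_s$ be linearly independent. Let $[a_j,b_j]\subset[-1,1]$, $1\le j\le m$, be non-overlapping intervals of positive length with $f(a_j)g(b_j)=f(b_j)g(a_j)$. Let $\kappa\ge2$, and let $D\ge3s+10\Delta\kappa^2$ be an integer that is at least the number of distinct endpoints. Then
\begin{equation}\label{eq:count}
(m-3s+3)\ln\kappa\le\ln(3D)+4\Delta\kappa^2+\frac{4D}\kappa .
\end{equation}
\end{prop}
\begin{proof}
Put $\rho=\kappa$ and $r=\kappa^2$. Let $I$ be interpolation at $D$ points of $[-1,1]$ that include all endpoints. By Lemma~\ref{lem:interp}, each $\varphi$ in the span of $f$ and $g$ satisfies
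$$
\|I\varphi\|_\rho\ge\tfrac34\|\varphi\|_\rho,\qquad \|I\varphi\|_r\le\tfrac54\|\varphi\|_r .
$$
In particular, $If$ and $Ig$ are independent. Let $P=If$ and $Q=\alpha I(g-\beta f)$, with $\alpha,\beta$ chosen so that $P$ and $Q$ are orthogonal for $\|\cdot\|_\rho$ and their Wronskian $W$ is monic. Sums and products over $c$ below run over the zeros of $W$, of which there are at most $2D$.

Interpolation preserves the coincidences, so Proposition~\ref{prop:rolle} applies to each interval. For any $c$, the sum $\sum_j\theta(c;a_j,b_j)$ is at most $\pi$. For $|c|>1$ it is at most $2\arcsin(1/|c|)\le\pi/|c|$. Hence
\begin{equation}\label{eq:near}
m\le\sum_c\min(1,1/|c|).
\end{equation}

Next we bound the growth of $W$. Lemma~\ref{lem:growth} gives
$$
\|P\|_r\le\tfrac53e^{2\Delta r}\kappa^{s-1}\|P\|_\rho,\qquad
\|Q\|_r\le\tfrac53e^{2\Delta r}\kappa^{2s-1}\|Q\|_\rho .
$$
By orthogonality, Lagrange's identity and \eqref{eq:majorant},
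$$
\|P\|_\rho\|Q\|_\rho=\Bigl(\sum_{j<k}|p_{jk}|^2\rho^{2(j+k)}\Bigr)^{1/2}\le\rho\prod_c(\rho+|c|).
$$
Writing $xW=P\,(xQ'-\frac D2Q)-Q\,(xP'-\frac D2P)$ and using the Cauchy--Schwarz inequality, we see that the mean of $|xW|$ on $|x|=r$ is at most $D\|P\|_r\|Q\|_r$. By Jensen's formula, its geometric mean is $r\prod_c\max(r,|c|)$. Combining these estimates yields
\begin{equation}\label{eq:jensen}
\sum_c\ln\frac{\max(\kappa^2,|c|)}{\kappa+|c|}\le(3s-3)\ln\kappa+\ln(3D)+4\Delta\kappa^2 .
\end{equation}

Inequality \eqref{eq:count} follows from \eqref{eq:near} and \eqref{eq:jensen} once we show that
$$
\ln\frac{\max(\kappa^2,y)}{\kappa+y}-\min(1,1/y)\ln\kappa\ge-\frac2\kappa\qquad(y\ge0).
$$
The left side decreases on $[0,1]$, is concave as a function of $\ln y$ on $[1,\kappa^2]$, and increases on $[\kappa^2,\infty)$. Its values at $1$ and $\kappa^2$ are $-\ln(1+1/\kappa)$ and $-\ln(1+1/\kappa)-\kappa^{-2}\ln\kappa$. Both are at least $-2/\kappa$.
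\end{proof}

\begin{thm}\label{thm:edges}
There is an absolute constant $C$ with the following property. Let $\Omega\Lambda\le s$, and let $v$ be a placement of a graph. If more than $3s-3+C(s^2\Omega\Lambda)^{1/3}$ of its edges span pairwise non-overlapping intervals, then $v$ is $s$-injective.
\end{thm}
\begin{proof}
Put $\xi=(s^2\Omega\Lambda)^{1/3}$, so that $\Omega\Lambda\le\xi\le s$. Let $m$ be the number of these edges, and let $k=m-3s+3$. Then $k$ is an integer with $k>C\xi$. Suppose that $\mu$ and $\nu$ have the same data and are not both zero, say $\mu\ne0$.

If $\nu$ is a multiple of $\mu$, then for $C\ge2$ Lemma~\ref{lem:zeros} provides a vertex where $\hat\mu\ne0$. The multiple is therefore unimodular.

Otherwise, the functions $f,g$ in \eqref{eq:fg} are independent. By \eqref{eq:edge}, Proposition~\ref{prop:count} applies to the rescaled edges. Take $\kappa=8s/\xi\ge8$, so that $\Delta\kappa^2=64\pi\xi$, and take $D=\max(2m,\lceil3s+640\pi\xi\rceil)$. With absolute constants $C_j$ we have $D\le2k+C_1s$, hence $3D\le C_2k\kappa\xi$ and $4D/\kappa\le k+C_1\xi$. Now \eqref{eq:count} gives
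$$
(k-1)\ln\kappa\le\ln k+\ln(C_2\xi)+k+C_3\xi .
$$
Since $k\ge1$ and $\ln\kappa>2$, we obtain
$$
k/2\le k-\ln k\le\ln(e^2C_2\xi)+C_3\xi\le(e^2C_2+C_3)\xi .
$$
This is a contradiction if $C\ge2(e^2C_2+C_3)$.
\end{proof}

To see that the constant $3$ is sharp, we need a sum of $s$ exponentials that has $s-1$ real zeros and an oscillating phase. The zeros already fix the coefficients up to a common factor, so the oscillation must come from the positions of the spikes. From now on, $s'$ denotes the largest odd integer not exceeding $s$.

\begin{lemma}\label{lem:construct}
Let $A$ be a monic real polynomial of degree $s-1$ that is even or odd, and let $B$ be a monic real odd polynomial of degree $s'$. For all small $\epsilon>0$ there is a function $F_\epsilon(\omega)=\sum_{j=1}^sa_je^{i\tau_j\omega}$, with distinct real $\tau_j=O(\epsilon)$, such that
$$
F_\epsilon=A\,u_\epsilon\,(1+i\gamma_\epsilon G_\epsilon)\qquad\text{on }[-\Omega,\Omega].
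$$
Here $\gamma_\epsilon$ is a nonzero real number, $u_\epsilon$ and $G_\epsilon$ are real-valued, and $u_\epsilon\to1$, $G_\epsilon\to B$ in $C^1[-\Omega,\Omega]$ as $\epsilon\to0$.
\end{lemma}
\begin{proof}
Let $p_0$ be monic of degree $s$, with simple real roots that are symmetric about $0$. Fix $\gamma>0$ so small that $p(t)=p_0(t)-\gamma t^{s-s'}$ still has simple real roots $t_1,\dots,t_s$. Put $c_j=1/p'(t_j)$ and $m_k=\sum_jc_jt_j^k$. Near infinity,
$$
\sum_{k\ge0}m_kt^{-k-1}=\frac1{p(t)}=\frac1{p_0(t)}+\gamma t^{-s-s'}+O(t^{-s-s'-1}).
$$
Let $L=s-1+s'$. Both $p_0$ and $L$ have the parity of $s$. Hence $m_{s-1}=1$, $m_L=\gamma$, and $m_k=0$ for all $k$ in
$$
J=\{0\le k<s-1:\ k\not\equiv s \bmod 2\}\cup\{0\le k<L:\ k\equiv s \bmod 2\}.
$$

Now let $(c,t)\in\mathbb R^{2s}$ vary near this point, and write
$$
i^{1-s}\sum_jc_je^{it_jx}=\sum_ki^{k+1-s}\frac{m_k}{k!}x^k=U_1(x)+iU_2(x),
$$
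where $U_1$ collects the terms with $k\not\equiv s$ and $iU_2$ those with $k\equiv s$. Both $U_1$ and $U_2$ have real Taylor coefficients. The expressions $A_\epsilon(x)=\epsilon^{s-1}A(x/\epsilon)$ and $B_\epsilon(x)=\epsilon^{s'}B(x/\epsilon)$ are polynomials in $(\epsilon,x)$, and equal $x^{s-1}$ and $x^{s'}$ at $\epsilon=0$. Divide with remainder:
$$
U_1=A_\epsilon q_1+r_1,\qquad U_2=A_\epsilon B_\epsilon q_2+r_2,\qquad \deg r_1<s-1,\quad\deg r_2<L .
$$
By Hermite's formula, the quotients and remainders depend analytically on $(\epsilon,c,t)$, also at $\epsilon=0$. By uniqueness of the division they are real, and $r_1,r_2$ have the parities of $U_1,U_2$.

Thus $r_1=r_2=0$ is a system of $|J|$ real equations. At $\epsilon=0$ it reads $\pm m_k/k!=0$ for $k\in J$. The Jacobian of $(c,t)\mapsto(m_0,\dots,m_{2s-1})$ is $\prod_jc_j$ times a confluent Vandermonde determinant, so it is nonzero. Since $J\subset\{0,\dots,2s-1\}$, the implicit function theorem gives solutions $(c(\epsilon),t(\epsilon))$ that tend to the initial point. Along them, $q_1(0)\to1/(s-1)!$ and $q_2(0)\to\pm\gamma/L!$. The lemma follows with
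$$
F_\epsilon(\omega)=\frac{(U_1+iU_2)(\epsilon\omega)}{\epsilon^{s-1}q_1(0)},\quad
u_\epsilon(\omega)=\frac{q_1(\epsilon\omega)}{q_1(0)},\quad
\gamma_\epsilon=\epsilon^{s'}\frac{q_2(0)}{q_1(0)},\quad
G_\epsilon(\omega)=\frac{B(\omega)\,q_2(\epsilon\omega)}{u_\epsilon(\omega)\,q_2(0)}.\qedhere
$$
\end{proof}

\begin{thm}\label{thm:path}
Let $\Omega\Lambda\le s$. Let $n(s)$ be the least $n$ for which every increasing placement of the path with edges $\{j,j+1\}$, $1\le j<n$, is $s$-injective. Then
$$
2s+s'-1\le n(s)\le3s-1+\bigl\lfloor C(s^2\Omega\Lambda)^{1/3}\bigr\rfloor .
$$
In particular, $n(s)=(3+o(1))s$ whenever $\Omega\Lambda=o(s)$, and $n(s)=3s-1$ if $s$ is odd and $s^2\Omega\Lambda<C^{-3}$.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:edges}.

For the lower bound, choose a monic odd polynomial $B$ of degree $s'$ with simple zeros, all in $(-\Omega,\Omega)$. Its local extrema are at points $\pm b_1,\dots,\pm b_l$, where $l=(s'-1)/2$ and $0=b_0<b_1<\dots<b_l$. Choose $a_j\in(b_{j-1},b_j)$. Let $A$ be the monic polynomial with zeros $\pm a_1,\dots,\pm a_l$, and also $0$ if $s$ is even. Its $s-1$ zeros cut $(-\Omega,\Omega)$ into $s$ open intervals, and $s'-1$ of these contain an extremum of $B$.

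Apply Lemma~\ref{lem:construct} with $\epsilon$ small. On each of these $s'-1$ intervals $G_\epsilon$ is not monotone, so we can select two points at which it has the same value. Select one point in each of the other intervals, and select all zeros of $A$. This gives $2s+s'-2$ points. For any two consecutive ones, either $F_\epsilon$ vanishes at one of them or $G_\epsilon$ agrees at both. Since $G_\epsilon$ is not constant, Lemma~\ref{lem:reflect} shows that this placement of the path is not $s$-injective. The same holds for its initial segments.
\end{proof}

\noindent\textit{Remark.} Inequality \eqref{eq:count} also gives explicit numbers. Let $2\Omega\Lambda<1$ and $n=4s+450$. With $\kappa=8$ and $D=4s+1005$, it would read $(s+452)\ln8\le\ln(12s+3015)+2s+905$, which is false for every $s\geq 1$. So this path, with $12s+1348$ intensities, is $s$-injective for every increasing placement.

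\subsection{Placements in arbitrary order}\label{sec:cuts}

When the order of the vertices is not controlled, the relevant parameter is a restricted form of the vertex integrity of Barefoot, Entringer and Swart \cite{BES}.

\begin{defn}
Let $\iota_s(\Gamma)$ be the minimum, over all $Z\subset V$ with $|Z|\le s-1$, of $|Z|$ plus the number of vertices in a largest component of $\Gamma-Z$. The latter number is $0$ if $Z=V$.
\end{defn}

The sufficient condition below is the phase propagation argument of \cite{ABFM,BA}, with the zeros counted as known samples. The new part is that it cannot be improved, however many other vertices and edges the graph has.

\begin{thm}\label{thm:cuts}
Let $2\Omega\Lambda<1$. If $\iota_s(\Gamma)\ge2s$, then every placement of $\Gamma$ is $s$-injective. If every placement is $s$-injective, then $\iota_s(\Gamma)\ge s+s'$. For odd $s$, the condition $\iota_s(\Gamma)\ge2s$ is thus necessary and sufficient.
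\end{thm}
\begin{proof}
Let $\iota_s(\Gamma)\ge2s$, and let $\mu\ne0$ and $\nu$ have the same data. By Lemma~\ref{lem:zeros}, the set $Z$ of vertices where $\hat\mu$ vanishes has at most $s-1$ elements. On a largest component $K$ of $\Gamma-Z$ we have $\hat\nu=\zeta\hat\mu$ with $|\zeta|=1$. The transform of $\nu-\zeta\mu\in S_{[0,\Lambda],2s}$ vanishes at $|Z|+|K|\ge2s$ points, so $\nu=\zeta\mu$.

Conversely, put $L=s-1+s'$. Suppose that there is a set $Z$ of $z\le s-1$ vertices such that each component of $\Gamma-Z$ has at most $L-z$ vertices. We first construct a function as in Lemma~\ref{lem:reflect} whose imaginary part has $L$ simple zeros, exactly $z$ of which are zeros of the function.

Take $A$ and $B$ as in the proof of Theorem~\ref{thm:path}, and fix a small $\epsilon$. For all but finitely many small real $\eta$, the function $G_\epsilon-\eta$ has $s'$ simple zeros in $(-\Omega,\Omega)$ that are not zeros of $A$. For such an $\eta$, let $F_0=(1-i\gamma_\epsilon\eta)F_\epsilon$. Then
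$$
\im F_0=\gamma_\epsilon A\,u_\epsilon\,(G_\epsilon-\eta)
$$
has simple zeros $y_1,\dots,y_L$, which we number so that $F_0(y_j)=0$ exactly when $j\le s-1$.

By Lemma~\ref{lem:zeros}, evaluation at any $s$ points of $[-\Omega,\Omega]$ is bijective on the span of the $s$ exponentials in $F_\epsilon$. Choose $H$ in this span with $H(y_j)=0$ for $j\le z$ and $H(y_j)=1$ for $z<j\le s-1$. Let $F=F_0+\delta H$ with $\delta>0$ small. The zeros $y_1,\dots,y_{s-1}$ of the imaginary part stay in place, the other $y_j$ move slightly, and all remain simple. Among these points, $F$ vanishes exactly at $y_1,\dots,y_z$.

Place $Z$ at $y_1,\dots,y_z$. The other $L-z$ points are simple zeros of $\im F/\re F$. They have disjoint neighborhoods in $(-\Omega,\Omega)$, free of zeros of $\re F$, on each of which this quotient takes all sufficiently small values. Assign distinct small values to the components of $\Gamma-Z$. Place the vertices of each component in different neighborhoods, at points where the quotient has the assigned value. All vertices then have distinct positions, and $F(v_j)\overline{F(v_k)}$ is real on every edge. By Lemma~\ref{lem:reflect}, this placement is not $s$-injective.
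\end{proof}

\begin{cor}
Let $s$ be odd and $2\Omega\Lambda<1$. Every placement of the path on $n$ vertices is $s$-injective if and only if $n\ge s(s+1)$.
\end{cor}
\begin{proof}
For $z\le\min(n,s-1)$, deleting $z$ vertices can leave only components of size at most $2s-1-z$ exactly when $n\le z+(z+1)(2s-1-z)$. This bound increases with $z$, from $2s-1$ at $z=0$ to $s(s+1)-1$ at $z=s-1$.
\end{proof}

The expansion constant $h(\Gamma')$ of a graph $\Gamma'$ is the minimum, over nonempty sets $U$ containing at most half of its vertices, of the number of edges leaving $U$ divided by $|U|$. A standard separator argument (compare \cite{Kr}) shows that the use of expanders in \cite{BA} cannot be avoided for arbitrary placements.

\begin{cor}
Let $s\ge2$ and $2\Omega\Lambda<1$. If every placement of a graph $\Gamma$ on $n$ vertices is $s$-injective, then $\Gamma$ has an induced subgraph $\Gamma'$ with at least $s$ vertices and
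$$
h(\Gamma')\ge\frac{s}{n\log_2(2n/s)} .
$$
\end{cor}
\begin{proof}
By Theorem~\ref{thm:cuts}, $n\ge\iota_s(\Gamma)\ge2s-1$. Call the stated bound $\eta$, and suppose that no such subgraph exists. Start with the single piece $V$. As long as some piece $Y$ has at least $s$ vertices, choose $U\subset Y$ with $0<|U|\le|Y|/2$ and with fewer than $\eta|U|$ edges to $Y\setminus U$. Delete the ends of these edges in $Y\setminus U$, and replace $Y$ by $U$ and the rest.

A vertex belongs to $U$ at most $\log_2(2n/s)$ times, because its piece is at least halved each time. So fewer than $\eta n\log_2(2n/s)=s$ vertices are deleted. All remaining components have fewer than $s$ vertices. Hence $\iota_s(\Gamma)\le2s-2$, a contradiction.
\end{proof}

\subsection{Increasing placements of arbitrary graphs}\label{sec:folds}

We return to increasing placements and allow any graph on $V=\{1,\dots,n\}$.

\begin{defn}
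Let $Z\subsetneq V$. A \emph{folding} of $\Gamma-Z$ with $k$ runs is a function $\phi:V\setminus Z\to\mathbb R$ with two properties. It agrees at the two ends of each edge of $\Gamma-Z$, and $V\setminus Z$ splits into $k$ runs of consecutive elements on each of which $\phi$ is strictly monotone. The \emph{folding number} $\fold(\Gamma)$ is the least possible value of $|Z|+k$.
\end{defn}

Runs of length one show that $\fold(\Gamma)\le n$. The folding number depends strongly on the order. For even $n$, the perfect matchings with edges $\{j,n+1-j\}$ or $\{j,j+n/2\}$ have folding number $2$. The matching with edges $\{2j-1,2j\}$ has folding number greater than $n/2$, since each edge needs its own deletion or break between runs.

We use two classical results.

\begin{lemma}[Davis \cite{Da}]\label{lem:davis}
Let $y_1,\dots,y_l$, $l\ge2$, be real numbers whose consecutive differences are nonzero and alternate in sign. There is a real polynomial $B$ of degree $l+1$ with real critical points $x_1<\dots<x_l$ and $B(x_j)=y_j$ for all $j$.
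\end{lemma}

\begin{lemma}[Chapter I, Theorem 11 in \cite{Le}]\label{lem:minmod}
Let $G$ be entire with $G(0)=1$, and let $R>0$ and $0<\eta<1$. Outside a family of discs whose radii sum to at most $4\eta R$,
$$
\ln|G(x)|\ge-\Bigl(2+\ln\frac{3e}{2\eta}\Bigr)\ln\max_{|y|=2eR}|G(y)|\qquad\text{for }|x|\le R .
$$
\end{lemma}

\begin{thm}\label{thm:fold}
There is an absolute constant $C'$ such that the following holds for $\Omega\Lambda\le s$. If $\fold(\Gamma)>C's$, then every increasing placement of $\Gamma$ is $s$-injective. If $\fold(\Gamma)\le s/2$, then some increasing placement is not.
\end{thm}
\begin{proof}
Suppose that $\mu$ and $\nu$ have the same data for an increasing placement and that $[\mu]\ne[\nu]$. We show that $\fold(\Gamma)\le C's$. If $\mu$ and $\nu$ are linearly dependent, their transforms must vanish at all vertices, and $\fold(\Gamma)\le n\le3s$ by Lemma~\ref{lem:zeros}. So assume that the functions $f,g$ in \eqref{eq:fg} are independent, and scale them so that $\|f\|_1=1$.

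The constants $C_j$ below are absolute. Let $\varphi\in\mathcal T_{2s}$ with $\|\varphi\|_1=1$. Since $\Delta\le\pi s$, Lemma~\ref{lem:growth} and Cauchy's formula give $|\varphi|,|\varphi'|\le e^{C_1s}$ on $|x|\le18$. Also, $|\varphi|\ge1$ somewhere on each circle $|x|=\rho$ with $\rho\ge1$. Choose $x_0$ with $|x_0|=1$ and $|f(x_0)|\ge1$. Apply Lemma~\ref{lem:minmod} to $f(x_0+x)/f(x_0)$ with $R=3$ and $\eta=1/30$. The exceptional discs have total diameter less than one, so there is $\rho\in[1,2]$ with
$$
|f(x)|\ge e^{-C_2s}\qquad\text{for }|x|=\rho .
$$

Choose $\varphi=\alpha(g-\beta f)$ with $\varphi(\rho)=0$ and $\|\varphi\|_1=1$. On the circle $|x|=\rho$, the quotient $\varphi/f$ vanishes at one point and has modulus at least $e^{-C_1s}$ at another. Hence $|(\varphi/f)'(x_1)|\ge e^{-C_1s}/(2\pi)$ at some point $x_1$ of this circle. Write $f^*(x)=\overline{f(\bar x)}$ and consider the entire function
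$$
Y=(f\varphi'-f'\varphi)(f^*)^2=(\varphi/f)'\,(ff^*)^2 .
$$
It satisfies $|Y(x_1)|\ge e^{-C_3s}$. After replacing $\varphi$ by $i\varphi$ if necessary, the same lower bound holds for $X=Y+Y^*$. On $|x|\le8$ we have $|X|\le4e^{4C_1s}$. Jensen's formula on the disc of radius $6$ about $x_1$ shows that $X$ has at most $C_4s$ zeros within distance $3$ of $x_1$, and hence at most $C_4s$ zeros in $[-1,1]$.

On the real line, $X$ vanishes wherever $f$ does, and elsewhere $X=2|f|^4(\re(\varphi/f))'$. So $\re(\varphi/f)$ is strictly monotone on each interval free of zeros of $X$. Let $Z=\{j:X(v_j/\Omega)=0\}$. If $Z=V$, then $\fold(\Gamma)\le n\le C_4s$. Otherwise, by \eqref{eq:edge}, $\phi(j)=\re(\varphi/f)(v_j/\Omega)$ is a folding of $\Gamma-Z$ with at most $C_4s+1$ runs. This proves the first assertion.

For the second, let $\phi$ be a folding of $\Gamma-Z$ with $k$ runs and $|Z|+k\le s/2$. Extend $\phi$ to a continuous function on $\mathbb R$ with finitely many linear pieces, all of nonzero slope. This can be done with at most two turning points between consecutive runs and no others, so with $l\le2k-2$ turning points in all. There is a real polynomial $B$ of degree $l+1$ with the same sequence of local maximum and minimum values. This is Lemma~\ref{lem:davis} for $l\ge2$ and is clear for $l=1$. For $l=0$, take $B$ linear with the same direction as $\phi$. Matching the monotone pieces gives an increasing homeomorphism $\psi$ of $\mathbb R$ with $\phi=B\circ\psi$.

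Let $P(x)=(1+iB(x))\prod_{j\in Z}(x-\psi(j))$. Its degree is $D=|Z|+l+1\le s-1$. Choose $0<\epsilon\le\pi\Lambda/D$, and then choose $K>0$ so large that the increasing points $v_j=\epsilon^{-1}\arctan(\psi(j)/K)$ lie in $[-\Omega,\Omega]$. The function
$$
F(\omega)=\cos^D(\epsilon\omega)\,P(K\tan\epsilon\omega)
$$
is a homogeneous polynomial of degree $D$ in $e^{i\epsilon\omega}$ and $e^{-i\epsilon\omega}$. It therefore has at most $s$ frequencies, all in $[-\pi\Lambda,\pi\Lambda]$. We have $F(v_j)=0$ for $j\in Z$, and $F(v_j)$ is a real multiple of $1+i\phi(j)$ for $j\notin Z$. Since $B$ is not constant, Lemma~\ref{lem:reflect} shows that this placement is not $s$-injective.
\end{proof}

Theorem~\ref{thm:path} determines the threshold for the path exactly only when $s$ is odd and $s^2\Omega\Lambda$ is small. We do not know whether $3s-1$ frequencies in increasing order always suffice under the sole assumption $2\Omega\Lambda<1$. We also do not have an efficient algorithm that recovers $[\mu]$ from the path when the zeros leave only short components.

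\end{document}
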